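# Minimax Regret for Online Inverse Optimization with Noisy Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

In online inverse optimization, a learner estimates a parameter in $\mathbb R^p$ from noisy decisions and pays the squared distance between each observed decision and the one its estimate predicts. Dong, Chen and Zeng proved $O(\sqrt T)$ regret under a curvature condition on the solution map. Under the condition that their proof requires, we give a Newton-type algorithm with regret $O((p\log(e+T/p))^{3/4}T^{1/4})$. The exponent $1/4$ is optimal, and the whole expression is optimal for $p\le T\le pe^p$. If the learner may see the current signal before choosing its estimate, a polynomial-time algorithm attains $O(p\log T)$ under a weaker condition. For this second protocol we also determine the exact leading constant of the minimax regret under the curvature condition.

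## 1 Introduction

Inverse optimization recovers the preferences or constraints of a decision maker from her responses to external signals. When the responses are noisy and arrive one at a time, each estimate can be scored by how well it predicts the next response. Dong, Chen and Zeng [1] studied this problem with the squared distance loss. Their main result, Theorem 3.2 of [1], bounds the regret of an implicit update by
$$4\sqrt2\,(B+R)D\kappa\sqrt T/\lambda. \tag{1}$$
Here $B$, $R$ and $D$ bound the decisions, observations and parameters, $\lambda$ is a strong convexity modulus, and $\kappa$ is a Lipschitz constant.

Squared losses often allow logarithmic regret. Here, however, the square is composed with a nonlinear solution map. The curvature condition of [1] keeps the composition convex, but it permits the map to cancel all the curvature of the square. The loss need not be exp-concave, so the standard logarithmic bounds do not apply. We show that enough curvature survives to improve (1) polynomially, and that the best rate depends on when the learner sees the signal.

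**Related work** To our knowledge, (1) is still the best rate in this model. It was carried over to multiobjective problems in [2]. Chen and Kılınç-Karzan [3] obtain $O(\sqrt T)$ without the curvature condition, but their guarantee for the distance loss needs noiseless data. For linear objectives, the line of work begun in [4] has reached $O(p\log T)$ [5] and then the optimal $O(\sqrt p)$ [6, 7], and [5, 8] treat suboptimal feedback. These results measure regret in objective value and do not bound the regret studied here. Vovk's aggregating algorithm [9] gives logarithmic regret for Lipschitz parametric regression when arbitrary predictions are allowed. Such predictions need not be optimal decisions for any parameter, whereas our learner must output a parameter.

We build on the online Newton step and continuous exponential weights [10]. Rates between $\log T$ and $\sqrt T$ under other curvature conditions appear in [11, 12], and adding artificial curvature is an idea from [11]. Our virtual observation is inspired by the Vovk–Azoury–Warmuth forecaster [9, 13]. Mendelson [14] related fast statistical rates for nonconvex classes to the nearest point map. Our mixability proof follows the curvature comparison of van Erven, Reid and Williamson [15].

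**Our contributions** Write $M=B+R$ and $\Lambda_T=p\log(e+T/p)$.

1. In the protocol of [1], we obtain regret $8M^2\Lambda_T^{3/4}T^{1/4}$. The same algorithm has logarithmic regret when the losses stay away from their largest possible value (Theorem 1).
2. We prove the lower bound $10^{-4}BM\min\{\Lambda_T,p^2\}^{3/4}T^{1/4}$ (Theorem 2).
3. When the signal is seen first, we obtain regret $O(M^2\Lambda_T)$ in polynomial time, assuming only that the loss is convex (Theorem 3). Under the curvature condition, the minimax regret is $(2+o(1))RMp\log T$ (Theorem 4).

The bounds do not involve $D$, $\kappa$ or $\lambda$, and the parameter may enter both the objective and the constraints.

The curvature condition is printed in [1] without a square that its proof needs. We restore the square, and show that without it no deterministic learner has sublinear regret (Proposition 1).

## 2 Problem setting

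### 2.1 Decision making problem

Given a signal $u\in\mathcal U$ and a parameter $\theta\in\Theta\subset\mathbb R^p$, the decision maker solves
$$\min\{f(x,u,\theta): x\in X(u,\theta)\},\qquad X(u,\theta)\subseteq\mathbb R^n. \tag{DMP}$$
We denote the optimal solution by $S(u,\theta)$. Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\|v\|_H^2=v^\top Hv$.

### 2.2 Inverse optimization and online setting

In round $t$, the learner chooses $\theta_t\in\Theta$ and is scored on a signal $u_t$ and a noisy decision $y_t$. We consider two protocols.

- **Estimate first**, as in [1]: $\theta_t$ depends only on earlier pairs.
- **Signal first**, as in the problem statement of [3]: $\theta_t$ may also depend on $u_t$.

For a loss $l$, the regret is
$$R_T=\sum_{t=1}^T l(y_t,u_t,\theta_t)-\inf_{\theta\in\Theta}\sum_{t=1}^T l(y_t,u_t,\theta).$$
Like (1), our regret bounds concern arbitrary sequences of pairs.

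**Assumption 1.** The set $\Theta$ is convex and compact. The solution $S(u,\theta)$ exists, is unique, and satisfies $\|S(u,\theta)\|\le B$. The observations satisfy $\|y_t\|\le R$. Here $B,R>0$.

All our assumptions are invariant under affine changes of parameter. We may restrict to the affine hull of $\Theta$, because $\Lambda_T$ increases with $p$. By John's theorem applied to the symmetric body $\Theta-\Theta$, we may then assume in the upper bounds that
$$0\in\Theta,\qquad 2\mathbb B\subseteq\Theta-\Theta\subseteq2\sqrt p\,\mathbb B. \tag{2}$$
For a box, this means rescaling it to $[-1,1]^p$.

## 3 Learning the parameters

### 3.1 The loss function

The loss is
$$l(y,u,\theta)=\|y-S(u,\theta)\|^2\in[0,M^2].$$
We write $l_t(\theta)=l(y_t,u_t,\theta)$. When the signal is fixed, we write $S(\theta)$ and $l_y(\theta)$. The *slack* $\phi=1-l/M^2\in[0,1]$ will measure how much curvature the loss retains.

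### 3.2 Online updates

The first algorithm weights each Newton update by the observed slack, subject to a decreasing floor. Lemma 1 shows that its gradients exist.

**Algorithm 1 (estimate first).** Choose any $\theta_1\in\Theta$ and set $H_0=I$. In round $t$:

1. Play $\theta_t$ and receive $(u_t,y_t)$.
2. Set $g_t=\nabla l_t(\theta_t)/M^2$ and $\phi_t=1-l_t(\theta_t)/M^2$.
3. Set $\gamma_t=\min\{1,4(\Lambda_t/t)^{1/4}\}$ and $w_t=\max\{\phi_t,\gamma_t\}$.
4. Update
$$H_t=H_{t-1}+\tfrac{2w_t}{41}g_tg_t^\top,\qquad \theta_{t+1}=\arg\min_{\theta\in\Theta}\Big\{\langle g_t,\theta\rangle+\tfrac12\|\theta-\theta_t\|_{H_t}^2\Big\}.$$

**Remark 1.** A round needs one evaluation of $S$ and its Jacobian, a rank-one update, and one convex quadratic minimization over $\Theta$. The algorithm stores no past observations and does not need to know $T$.

The second algorithm uses the signal to anticipate the observation for which the loss is least curved. For a fixed signal and a distribution $\pi$ on $\Theta$ with mean $\bar\theta_\pi$, define
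$$\delta_\pi=\mathbb E_\pi\|S\|^2-\|S(\bar\theta_\pi)\|^2,\qquad d_\pi=\mathbb E_\pi S-S(\bar\theta_\pi),\qquad z_\pi=\frac{2R^2d_\pi}{\delta_\pi}.$$
We set $z_\pi=0$ if $\delta_\pi=0$, and call $z_\pi$ the *virtual observation*.

**Algorithm 2 (signal first).** Set $\eta=1/(10M^2)$. In round $t$:

1. Let $\pi_t$ have density proportional to $\exp(-\eta\sum_{s<t}l_s)$ on $\Theta$.
2. Receive $u_t$ and compute $z_t=z_{\pi_t}$.
3. Play the mean of the distribution proportional to $e^{-\eta l(z_t,u_t,\theta)}\pi_t(d\theta)$.

The *sampled version* replaces $\pi_t$ in steps 2 and 3 by the empirical distribution of $t^2$ independent samples. Each sample is drawn from a law within total variation distance $t^{-4}$ of $\pi_t$.

### 3.3 Theoretical analysis

**Assumption 2 (curvature).** For all $u$, all $\theta,\theta'\in\Theta$, and all $\alpha,\beta\ge0$ with $\alpha+\beta=1$,
$$\|\alpha S(\theta)+\beta S(\theta')-S(\alpha\theta+\beta\theta')\|\le\frac{\alpha\beta\|S(\theta)-S(\theta')\|^2}{2M}. \tag{3}$$

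Assumption 3.3 of [1] is (3) without the square. The convexity argument in equations (4)–(5) of its supplement needs an error term to be at most $\alpha\beta\|S(\theta)-S(\theta')\|^2$, which is exactly what (3) provides. The unsquared condition cannot support a regret bound, and the constant in (3) cannot be enlarged.

**Proposition 1.** For every $\rho>1$, there is a DMP that satisfies all the assumptions of Theorem 3.2 of [1] as printed, and satisfies (3) with its right side multiplied by $\rho$, on which every deterministic learner has worst-case regret $\Omega(T)$ in both protocols.

The next lemma is the basis of Algorithm 1. The loss has quadratic curvature proportional to its slack, and treating a smaller slack as if it were $\gamma$ costs only $O(\gamma^3)$.

**Lemma 1.** Under Assumptions 1 and 2, fix $u$ and $\|y\|\le R$. Then $l=l_y$ is convex and continuously differentiable on $\Theta$. For $\theta,\theta'\in\Theta$, put $g=\nabla l(\theta)/M^2$ and $x=\langle g,\theta-\theta'\rangle$. Then $\|g\|\le9/2$, and for every $\gamma\in[0,1]$,
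$$x-32\|\theta-\theta'\|^2\le\frac{l(\theta)-l(\theta')}{M^2}\le x-\frac{\max\{\phi(\theta),\gamma\}}{41}x^2+\frac{\gamma^3}{276}\mathbf 1\{\phi(\theta)<\gamma\}. \tag{4}$$

**Theorem 1 (Regret bound).** Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $T$,
$$R_T\le8M^2\Lambda_T^{3/4}T^{1/4}\qquad\text{and}\qquad R_T\le\frac{16M^2\Lambda_T}{\max\{\gamma_T,\min_{t\le T}\phi_t\}}.$$

**Remark 2.** (i) If $\|y_t\|\le R-\tau M$ for all $t$ and some $\tau>0$, then $\phi_t\ge\tau$. Hence $R_T\le16M^2\Lambda_T/\tau$, without knowledge of $\tau$.

(ii) Bound (1) has no explicit dependence on $p$, so it can be smaller at short horizons. The two can be combined. Run Algorithm 1 on the interval $[-1,1]$, mapped affinely in each round onto the segment between the two algorithms' estimates. This preserves (3). By Theorem 1 with $p=1$, the total loss exceeds that of the better algorithm by at most $8M^2(\log(e+T))^{3/4}T^{1/4}$.

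**Corollary 1 (Risk bound).** Suppose in addition that the pairs are i.i.d., and let $L(\theta)=\mathbb E\,l(y,u,\theta)$. The average $\bar\theta$ of $\theta_1,\dots,\theta_T$ satisfies
$$\mathbb E L(\bar\theta)-\min_\Theta L\le8M^2(\Lambda_T/T)^{3/4}.$$

**Theorem 2 (Lower bound).** For all $B,R>0$ and $T\ge p\ge1$, there are a DMP satisfying Assumptions 1 and 2 and a random sequence of pairs, generated independently of the learner, such that every possibly randomized estimate-first learner has
$$\mathbb ER_T\ge10^{-4}BM\min\{\Lambda_T,p^2\}^{3/4}T^{1/4}.$$

Thus, when $R=O(B)$ and $p\le T\le pe^p$, the minimax regret over this class is $\Theta(M^2\Lambda_T^{3/4}T^{1/4})$.

For the signal-first protocol, we need only the following consequence of Assumption 2.

**Assumption 3 (convex loss).** For every $u$ and every $\|y\|\le R$, the function $l(y,u,\cdot)$ is convex on $\Theta$.

**Theorem 3 (Logarithmic regret).** Under Assumptions 1 and 3, Algorithm 2 has $R_T\le11M^2\Lambda_T$. On every fixed sequence, its sampled version has $\mathbb ER_T\le11M^2\Lambda_T+4M^2$.

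**Remark 3.** The density $\pi_t$ is log-concave, its logarithm varies by at most $t/10$, and evaluating it up to normalization takes $t-1$ solutions of the DMP. Suppose $\Theta$ is given in the coordinates (2) by a membership oracle and an inscribed ball of inverse polynomial radius. Log-concave sampling [16] then implements round $t$ of the sampled version with $\mathrm{poly}(p,n,t)$ operations and DMP solutions.

**Theorem 4 (Exact constant).** Fix $p,B,R$ and consider the signal-first protocol.

(a) Under Assumptions 1 and 2, some deterministic learner has
$$R_T\le2RMp\log(64pT)+32M^2\quad\text{for all }T.$$

(b) For every $\varepsilon>0$, there is a DMP with $n=2$ satisfying these assumptions on which every learner has worst-case expected regret at least $(2-\varepsilon)RMp\log T-O(1)$. The $O(1)$ term depends on neither $T$ nor the learner.

All proofs are in the supplementary material.

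## 4 Applications to learning problems

### 4.1 Learning consumer behavior

The example given for the curvature condition in [1] has an affine solution map. For a nonlinear example, consider a consumer who maximizes
$$\sum_{i=1}^n\Big(\langle a_i,\theta\rangle\frac{1-e^{-cx_i}}{c}-q_ix_i\Big)$$
over a convex subset of $B\mathbb B$, where $c>0$. The signal consists of prices $q_i>0$ and features $a_i$ with $\langle a_i,\theta\rangle>0$ on $\Theta$. If the optimum is always interior, then $S_i=c^{-1}\log(\langle a_i,\theta\rangle/q_i)$.

Assumption 2 holds whenever $2cM\le1$. To see this, let $Z_i$ equal $cS_i(\theta)$ or $cS_i(\theta')$ with probabilities $\alpha$ and $\beta$. The $i$th coordinate of the vector on the left of (3) has absolute value $c^{-1}\log\mathbb Ee^{Z_i-\mathbb EZ_i}$. Since $|Z_i-\mathbb EZ_i|\le1$, this is at most $c^{-1}\operatorname{Var}Z_i$. Summing over $i$ gives $c\alpha\beta\|S(\theta)-S(\theta')\|^2$.

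### 4.2 Learning a target decision

Consider the quadratic program
$$\min\{\tfrac12\|x-s(u,\theta)\|^2:\|x\|^2\le B^2\}, \tag{5}$$
where $\|s\|\le B$, so that $S=s$. If there are finitely many signals and $s$ is polynomial in $\theta$, then (5) satisfies Assumptions 2.1, 3.1 and 3.2 of [1]. One may take $\lambda=1$ and let $\kappa$ be a Lipschitz constant of $s$. All our lower bounds use problems of this form, so they remain valid under those additional assumptions.

## 5 Conclusions and final remarks

Under the curvature condition, the optimal regret exponent is $1/4$ when the estimate comes first, and the optimal regret is logarithmic when the signal comes first. Two questions remain open. For $T>pe^p$, Theorems 1 and 2 differ by a factor of order $(\log(T/p)/p)^{3/4}$. We also do not know whether the exact constant of Theorem 4 can be attained in polynomial time.

# Supplementary material

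## A Omitted proofs of the upper bounds

### A.1 Proof of Lemma 1

Dividing $S$, $y$, $B$ and $R$ by $M$ preserves (3), so assume $M=1$. Put $d=S(\theta')-S(\theta)$ and $v=\theta'-\theta$. Note that $\|d\|\le2$.

*Convexity.* Let $V=\alpha\beta\|d\|^2$ and $r=\|y-\alpha S(\theta)-\beta S(\theta')\|$. Then $\bar l:=\alpha l(\theta)+\beta l(\theta')=r^2+V$. By (3) and $r\le(1+r^2)/2$,
$$l(\alpha\theta+\beta\theta')\le(r+V/2)^2\le r^2+\tfrac V2(1+r^2)+\tfrac{V^2}2=\bar l-\tfrac V2(1-\bar l). \tag{6}$$
Since $\bar l\le1$, the loss is convex.

*Regularity.* By (3),
$$\|S(\theta+\beta v)-S(\theta)\|\le\beta(\|d\|+\|d\|^2/2)\le4\beta. \tag{7}$$
Given $\theta_1\ne\theta_2$, put $\epsilon=\|\theta_1-\theta_2\|/2$. By (2), there are $\theta_3,\theta_4\in\Theta$ with $\theta_1-\theta_2=\epsilon(\theta_4-\theta_3)$. For $\beta=\epsilon/(1+\epsilon)$,
$$(1-\beta)\theta_1+\beta\theta_3=(1-\beta)\theta_2+\beta\theta_4.$$
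Applying (7) twice gives $\|S(\theta_1)-S(\theta_2)\|\le8\beta\le4\|\theta_1-\theta_2\|$.

It now follows from (3) that both functions $8\|\theta\|^2\pm S_i(\theta)$ are convex. A function that is both semiconvex and semiconcave in this sense has a Lipschitz gradient on the interior of its convex domain [17, Section 3.3]. Hence the Jacobian $J$ of $S$ extends continuously to $\Theta$. The identity $d=\int_0^1J(\theta+sv)v\,ds$ extends to boundary points by continuity, so $J$ also gives the one-sided derivatives there.

Dividing (3) and (7) by $\beta\downarrow0$ gives $\|d-J(\theta)v\|\le\|d\|^2/2$ and $\|J(\theta)v\|\le4$. Since $g=2J(\theta)^\top(S(\theta)-y)$, we get $x\le8$. Convexity gives $x\ge-1$. Thus $\langle g,\cdot\rangle$ varies by at most $9$ over $\Theta$, and (2) yields $\|g\|\le9/2$. Moreover,
$$l(\theta')-l(\theta)+x=\|d\|^2+2\langle S(\theta)-y,d-J(\theta)v\rangle\le2\|d\|^2\le32\|v\|^2.$$
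This is the left inequality of (4).

*Curvature.* Write $\phi=\phi(\theta)$, $\phi'=\phi(\theta')$, $\Delta=l(\theta)-l(\theta')=\phi'-\phi$, and $\Gamma=x-\Delta\ge0$. We have $|\Delta|\le2\|d\|$. Convexity gives $l((\theta+\theta')/2)\ge l(\theta)-x/2$. Comparing this with (6) at $\alpha=\beta=1/2$ yields
$$\Gamma\ge\frac{\|d\|^2}{8}(\phi+\phi')\ge\frac{\Delta^2}{32}\max\{\phi,|\Delta|\}.$$
Let $w=\max\{\phi,\gamma\}\le1$. The inequality $\gamma\Delta^2\le|\Delta|^3+4\gamma^3/27$ gives
$$w\Delta^2\le32\Gamma+\tfrac4{27}\gamma^3\mathbf 1\{\phi<\gamma\}.$$
Also $x^2=\Delta^2+\Gamma(x+\Delta)\le\Delta^2+9\Gamma$. Therefore
$$wx^2\le41\Gamma+\tfrac4{27}\gamma^3\mathbf 1\{\phi<\gamma\}.$$
Since $4/(27\cdot41)<1/276$, the right inequality of (4) follows. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Fix $\theta\in\Theta$. Put $x_t=\langle g_t,\theta_t-\theta\rangle$ and $m=\max\{\gamma_T,\min_{t\le T}\phi_t\}\le1$. The sequence $\gamma_t$ is nonincreasing, so $w_t\ge m$ for $t\le T$.

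The point $\theta_{t+1}$ is the $H_t$-projection of $\theta_t-H_t^{-1}g_t$ onto $\Theta$. Hence
$$\|\theta_{t+1}-\theta\|_{H_t}^2\le\|\theta_t-\theta\|_{H_{t-1}}^2+\tfrac{2w_t}{41}x_t^2-2x_t+\|g_t\|_{H_t^{-1}}^2.$$
By the matrix determinant lemma,
$$\tfrac{2w_t}{41}\|g_t\|_{H_t^{-1}}^2=1-\frac{\det H_{t-1}}{\det H_t}\le\log\frac{\det H_t}{\det H_{t-1}}.$$
Since $\|g_t\|\le9/2$, we have $\operatorname{tr}H_T\le p+T$ and so $\log\det H_T\le\Lambda_T$. Summing over $t$ and using $\|\theta_1-\theta\|^2\le4p$ gives
$$\sum_{t\le T}\Big(x_t-\frac{w_t}{41}x_t^2\Big)\le2p+\frac{41\Lambda_T}{4m}.$$

If $\phi_t<\gamma_t$, then $\gamma_t\ge m$, and hence $t\le t_0:=256\Lambda_T/m^4$. Therefore
$$\sum_{t\le T}\gamma_t^3\mathbf 1\{\phi_t<\gamma_t\}\le64\Lambda_T^{3/4}\sum_{t\le t_0}t^{-3/4}\le\frac{1024\Lambda_T}{m}.$$
By (4) and $p\le\Lambda_T$,
$$\frac{R_T}{M^2}\le\Big(2+\frac{41}4+\frac{1024}{276}\Big)\frac{\Lambda_T}m\le\frac{16\Lambda_T}m.$$
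This is the second bound. If $\gamma_T<1$, its right side is at most $4\Lambda_T^{3/4}T^{1/4}$. If $\gamma_T=1$, then $R_T/M^2\le\min\{16\Lambda_T,T\}\le8\Lambda_T^{3/4}T^{1/4}$.

For the corollary, $\theta_t$ is independent of $(u_t,y_t)$ and $L$ is convex. Thus
$$T\,\mathbb EL(\bar\theta)\le\sum_t\mathbb El_t(\theta_t)\le T\min_\Theta L+\mathbb ER_T.\qquad∎$$

### A.3 Proof of Theorem 3

Fix a signal. Under Assumption 3, each coordinate of $S$ is a difference of convex functions, so it is continuous on the interior of $\Theta$. The distributions in this subsection are finitely supported or absolutely continuous, so all expectations exist. Define the variance and the Jensen gap by
$$V_\pi=\mathbb E_\pi\|S-\mathbb E_\pi S\|^2,\qquad \mathcal J_\pi(y)=\mathbb E_\pi l_y-l_y(\bar\theta_\pi).$$

**Lemma 2.** Under Assumptions 1 and 3, $\|z_\pi\|\le R$, and for all $\|y\|\le R$,
$$\mathcal J_\pi(y)\ge\frac{V_\pi}{RM}\max\Big\{\tfrac12\|y-z_\pi\|^2,\ R(R-\|y\|)\Big\}.$$

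*Proof.* Expanding the square gives $\mathcal J_\pi(y)=\delta_\pi-2\langle y,d_\pi\rangle$. This is nonnegative on $R\mathbb B$ by Jensen's inequality. Hence $2R\|d_\pi\|\le\delta_\pi$ and $\|z_\pi\|\le R$. Next,
$$V_\pi\le\mathbb E_\pi\|S-S(\bar\theta_\pi)\|^2=\delta_\pi-2\langle S(\bar\theta_\pi),d_\pi\rangle\le\delta_\pi M/R.$$
Finally, $\mathcal J_\pi(y)=\delta_\pi(R^2-\langle y,z_\pi\rangle)/R^2$, and $R^2-\langle y,z_\pi\rangle$ is at least each term in the maximum. ∎

**Lemma 3.** Under the same assumptions, let $\eta=1/(10M^2)$, $z=z_\pi$, and $\pi'\propto e^{-\eta l_z}\pi$. Then $\hat\theta=\bar\theta_{\pi'}$ satisfies
$$l_y(\hat\theta)\le-\eta^{-1}\log\mathbb E_\pi e^{-\eta l_y}\qquad\text{for all }\|y\|\le R. \tag{8}$$

*Proof.* Put $c=e^{-1/10}$. Then $c\le d\pi'/d\pi\le1/c$, so $V_{\pi'}\le V_\pi/c$. We may also write $\pi'=c\pi+(1-c)\nu$ for a distribution $\nu$. Convexity gives $l_y(\hat\theta)\le c\,l_y(\bar\theta_\pi)+(1-c)\mathbb E_\nu l_y$, that is, $\mathcal J_{\pi'}(y)\ge c\mathcal J_\pi(y)$.

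Let $Z=2\eta\langle y-z,S-\mathbb E_{\pi'}S\rangle$. It has mean zero under $\pi'$, and $|Z|\le8\eta RB\le1$. Applying Jensen's inequality to the denominator below,
$$\mathbb E_\pi e^{-\eta l_y}=\frac{\mathbb E_{\pi'}e^{-\eta(l_y-l_z)}}{\mathbb E_{\pi'}e^{\eta l_z}}\le e^{-\eta\mathbb E_{\pi'}l_y}\,\mathbb E_{\pi'}e^Z.$$
Since $e^Z\le1+Z+Z^2$, we have $\log\mathbb E_{\pi'}e^Z\le4\eta^2\|y-z\|^2V_\pi/c$. Lemma 2 now gives
$$-\eta^{-1}\log\mathbb E_\pi e^{-\eta l_y}-l_y(\hat\theta)\ge\|y-z\|^2V_\pi\Big(\frac c{2RM}-\frac{4\eta}c\Big).$$
The right side is nonnegative because $c^2>0.8\ge8\eta RM$. ∎

To prove the theorem, sum (8) over the rounds. The right sides telescope:
$$\sum_tl_t(\theta_t)\le-\eta^{-1}\log\mathbb E_{\pi_1}e^{-\eta\sum_tl_t}. \tag{9}$$
Fix $\theta\in\Theta$ and let $\epsilon=1/(e+T/p)$. The set $(1-\epsilon)\theta+\epsilon\Theta$ has $\pi_1$-measure $\epsilon^p$. By convexity, the cumulative loss on this set is at most $\sum_tl_t(\theta)+\epsilon TM^2$. Hence $R_T\le10M^2\Lambda_T+M^2p\le11M^2\Lambda_T$.

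For the sampled version, first suppose that the samples are exact. Let $A_t=\mathbb E_{\pi_t}e^{-\eta l_t}$ and let $\hat A_t$ be its empirical estimate. Lemma 3 applies to the empirical distribution, so $l_t(\theta_t)\le-\eta^{-1}\log\hat A_t$. The estimate is unbiased, lies in $[c,1]$, and has variance at most $1/(400t^2)$. By Taylor's theorem,
$$\mathbb El_t(\theta_t)\le-\eta^{-1}\log A_t+\frac{\operatorname{Var}\hat A_t}{2\eta c^2}\le-\eta^{-1}\log A_t+\frac{M^2}{t^2}.$$
Inexact sampling changes the joint law of the samples by at most $t^{-2}$ in total variation, which costs another $M^2/t^2$. These errors sum to less than $4M^2$. ∎

### A.4 Proof of Theorem 4(a)

**Lemma 4.** Under Assumptions 1 and 2, for every signal and every distribution $\pi$ on $\Theta$, some $\hat\theta\in\Theta$ satisfies (8) with $\eta=1/(4RM)$.

*Proof.* For $\|\mu\|<R$, let $\theta_\mu$ minimize $l_\mu$ and put $x_\mu=S(\theta_\mu)$. Apply Lemma 2 to the distribution with mass $1-\beta$ at $\theta_\mu$ and mass $\beta$ at $\theta$. Its Jensen gap at $\mu$ is at most $\beta(l_\mu(\theta)-l_\mu(\theta_\mu))$. Dividing by $\beta\downarrow0$ gives
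$$l_\mu(\theta)-l_\mu(\theta_\mu)\ge\frac{R-\|\mu\|}M\|S(\theta)-x_\mu\|^2.$$
In particular, $x_\mu$ is unique. Adding this inequality for two points $\mu,\nu$ and using Cauchy–Schwarz yields
$$\|x_\mu-x_\nu\|\le\frac{2M\|\mu-\nu\|}{2R-\|\mu\|-\|\nu\|}. \tag{10}$$

Let $P,Q$ be distributions with the same finite support in the open ball of radius $R$. Put $P_s=(1-s)P+sQ$, with mean $\mu_s=\mu+sv$. Define
$$G(s)=\max_{x\in S(\Theta)}\{2\langle\mu_s,x\rangle-\|x\|^2\},\qquad k(s)=\mathrm{KL}(P_s\|P).$$
The maximizer is unique, so $G'(s)=2\langle v,x_{\mu_s}\rangle$. By (10), $G'$ is Lipschitz and $G''(s)\le2M\|v\|^2/(R-\|\mu_s\|)$ almost everywhere.

We have $k(0)=k'(0)=0$ and $k''(s)=\sum_y(Q(y)-P(y))^2/P_s(y)$. Applying Cauchy–Schwarz to $v=\sum_y(Q(y)-P(y))(y-\mu_s)$ gives
$$\|v\|^2\le k''(s)(R^2-\|\mu_s\|^2).$$
Thus $G''\le4RMk''=k''/\eta$. For every $\theta$, it follows that
$$\mathbb E_Q[l_y(\theta_\mu)-l_y(\theta)]\le G(1)-G(0)-G'(0)\le\eta^{-1}\mathrm{KL}(Q\|P).$$
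Taking $Q\propto e^{\eta(l_y(\theta_\mu)-l_y(\theta))}P$ turns this into $\mathbb E_Pe^{\eta(l_y(\theta_\mu)-l_y(\theta))}\le1$.

Let $m(y)$ denote the right side of (8). Integrating the last inequality over $\theta\sim\pi$ and applying Jensen's inequality gives $\mathbb E_P[l_y(\theta_\mu)-m(y)]\le0$. The function $\mathbb E_P[l_y(\theta)-m(y)]$ is affine in $P$, and is convex and continuous in $\theta$ on the compact set $\Theta$. By the minimax theorem, a single $\hat\theta$ makes it nonpositive for all finitely supported $P$. This proves (8) on the open ball, and continuity in $y$ extends it to the closed ball. ∎

Run exponential weights with $\eta=1/(4RM)$, playing the point given by Lemma 4. Then (9) holds for any prior $\pi_1$. We take $\pi_1$ to be the law of $\Pi(\xi)$, where $\Pi$ is the Euclidean projection onto $\Theta$ and $\xi$ is uniform on $8\sqrt p\,\mathbb B$.

Let $\theta^*$ minimize $F=\sum_tl_t/(TM^2)$, and put $g=\nabla F(\theta^*)$ and $r=T^{-1/2}$. The ball of radius $r$ around $\theta^*-g$ lies in $8\sqrt p\,\mathbb B$, because $\|\theta^*\|\le2\sqrt p$ and $\|g\|\le9/2$. It therefore has probability $(64pT)^{-p/2}$.

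For $\xi$ in this ball, put $v=\Pi(\xi)-\theta^*$. The projection inequality $\langle\xi-\Pi(\xi),v\rangle\ge0$ gives
$$\langle g,v\rangle+\|v\|^2\le r\|v\|.$$
Optimality of $\theta^*$ gives $\langle g,v\rangle\ge0$, so $\|v\|\le r$. By the left inequality of (4),
$$F(\Pi(\xi))-F(\theta^*)\le\langle g,v\rangle+32\|v\|^2\le32/T.$$
Substituting into (9) gives $R_T\le32M^2+2RMp\log(64pT)$. ∎

## B Omitted proofs of the lower bounds

### B.1 Proof of Theorem 2

The adversary makes the learner guess $K$ successive digits of each of order $p$ coordinates. Additional coordinates record earlier digits, so that the parameters consistent with the past form a face of $\Theta$.

*The losses.* Put $b=B/(2M)\le1/2$. A signal specifies an affine function $a:\Theta\to[0,b]$. Use (5) with $n=1$ and
$$S=B-M(a+a^2/2)\in[0,B],\qquad y_t=-R.$$
For two parameters with values $a,a'$, the left side of (3) equals $M\alpha\beta(a-a')^2/2$, while $|S-S'|\ge M|a-a'|$. So (3) holds. The loss is $M^2(1-U(a))$, where the *gain* is
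$$U(a)=2a-a^3-a^4/4.$$
On $[0,1/2]$ we have $2a-\frac54a^3\le U(a)\le2a$ and $U'(a)\ge1$.

*The sizes.* Let $K\ge1$ be the largest integer with $3K-2\le p$ and $K\,24^{4(K-1)}\le T/p$. By maximality, either $3K\ge p$ or $T/p<(2\cdot24^4)^K$. In both cases,
$$K\ge\tfrac1{14}\min\{p,\log(e+T/p)\}. \tag{11}$$
Set
$$q=\Big\lfloor\frac p{3K-2}\Big\rfloor,\quad m=qK,\quad N=\Big\lfloor\frac T{Km}\Big\rfloor,\quad W=K\,12^K,\quad\epsilon=\frac b{48N^{1/4}}.$$
Then $p/6\le m\le p$ and $N\ge24^{4(K-1)}$. Since $2+W\le24^K$, we have $2\epsilon(2+W)\le b$.

*The parameter set.* Split $\{1,\dots,m\}$ into $q$ groups of size $K$. For a sign matrix $\omega\in\{\pm1\}^{K\times m}$, let $\xi_{jC}(\omega)\in\{0,\dots,2^K-1\}$ encode in binary the entries of row $j$ in group $C$. Define a point $v(\omega)$ with coordinates
$$v_i=\sum_{j=1}^K3^{-j}\omega_{ji}\quad(i\le m),\qquad v'_{jC}=\xi_{jC}(\omega),\quad v''_{jC}=\xi_{jC}(\omega)^2\quad(j<K).$$
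There are $q(3K-2)\le p$ coordinates, which we pad with zeros. Let $\Theta$ be the convex hull of these points.

*The signals.* The adversary determines $\omega$ row by row, spending $N$ rounds on each entry. Consider the entry $(k,i)$, with $i$ in group $C$. The earlier rows are already fixed, so they determine the affine functions
$$\psi(\theta)=3^k\Big(\theta_i-\sum_{j<k}3^{-j}\omega_{ji}\Big),\qquad \zeta(\theta)=3^K\sum_{j<k}\big(\theta''_{jC}-2\xi_{jC}(\omega)\theta'_{jC}+\xi_{jC}(\omega)^2\big).$$
At any point $v(\tilde\omega)$,
$$|\psi|\le3^K,\qquad \zeta=3^K\sum_{j<k}\big(\xi_{jC}(\tilde\omega)-\xi_{jC}(\omega)\big)^2\in[0,W].$$
If $\zeta\ne0$ there, then $\zeta\ge3^K\ge|\psi|$. If $\zeta=0$, the two matrices agree in column $i$ above row $k$. In that case $\psi=\sum_{j\ge k}3^{k-j}\tilde\omega_{ji}$, so
$$\tfrac12\le\tilde\omega_{ki}\psi\le\tfrac32. \tag{12}$$
By convexity, $0\le\zeta\le W$ and $|\psi|\le2+\zeta$ throughout $\Theta$. Therefore
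$$a^{\pm1}=\epsilon(2+\zeta\pm\psi),\qquad a^0=2\epsilon(W-\zeta)$$
map $\Theta$ into $[0,b]$.

In each of the $N$ rounds, independently draw $\sigma_t\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$, and present $a^{\sigma_t}$. Afterwards, set $\omega_{ki}$ to the sign of $\sum_t\sigma_t$, with ties resolved as $+1$. Any rounds left after all $Km$ blocks use $a=0$.

*The regret.* An estimate-first learner chooses $\theta_t$ independently of $\sigma_t$. Since $U(a)\le2a$ and $U'\ge1$, its conditional expected gain in a round is at most
$$\epsilon(2+\zeta(\theta_t))+\tfrac12\big(U(2\epsilon W)-2\epsilon\zeta(\theta_t)\big)=2\epsilon+\tfrac12U(2\epsilon W)=:A.$$

The final point $v(\omega)$ has $\zeta=0$ in every block. Its gain is $U(2\epsilon W)$ when $\sigma_t=0$. Otherwise its gain is at least $4\epsilon+2\epsilon\sigma_t\psi-54\epsilon^3$, because $a^{\pm1}\le3.5\epsilon$ there. By (12), its expected gain in a block is at least
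$$NA+\epsilon\,\mathbb E\Big|\sum_t\sigma_t\Big|-27N\epsilon^3.$$
The sum has the law of half a sum of $2N$ independent uniform signs. Khintchine's inequality, with constant $1/\sqrt2$, gives $\mathbb E|\sum_t\sigma_t|\ge\sqrt N/2$. Since $\epsilon^2\sqrt N\le96^{-2}$, the expected advantage of $v(\omega)$ in each block is at least $\epsilon\sqrt N/3$.

Summing over the blocks and using $N\ge T/(2Km)$,
$$\mathbb ER_T\ge\frac{BM}{288\cdot2^{1/4}}(Km)^{3/4}T^{1/4}.$$
By (11), $Km\ge\min\{p^2,\Lambda_T\}/84$. Finally, $288\cdot2^{1/4}\cdot84^{3/4}<10^4$. ∎

### B.2 Proofs of Theorem 4(b) and Proposition 1

Both proofs use a parabola. Fix $\rho\ge1$, $0<b<B$ and $0<r<R$, and put $\sigma=\sqrt{R^2-r^2}$. Let $\Theta=[-h,h]^p$ and $u\in\{1,\dots,p\}$. Writing $z=\theta_u$, use (5) with
$$S=\Big(b-\frac{\rho z^2}{2M},\ z\Big),\qquad y=(-r,\sigma\omega),\quad\omega\in\{\pm1\}.$$
For small $h$, we have $\|S\|\le B$. The left side of (3) equals $\rho\alpha\beta(z-z')^2/(2M)$, and $|z-z'|\le\|S-S'\|$. Thus (3) holds with the extra factor $\rho$, and the unsquared condition of [1] holds whenever $2\rho h\le1$. Up to an additive constant, the loss is
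$$q(z)-2\sigma\omega z,\qquad q(z)=kz^2+\frac{\rho^2z^4}{4M^2},\qquad k=1-\frac{\rho(b+r)}M.$$

*Theorem 4(b).* Take $\rho=1$, so that $k>0$. We use the van Trees inequality [18], as [19] does for linear regression. Draw the coordinates of $\theta^*$ independently from a smooth density on $[-h,h]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Present the signals cyclically. Given $\theta^*$, draw the signs independently with mean $\mu(\theta^*_{u_t})$, where $\mu(z)=q'(z)/(2\sigma)$. For small $h$, these means lie in $(-1,1)$.

Since $q''\ge2k$, playing $z$ instead of $z^*=\theta^*_{u_t}$ increases the conditional expected loss by at least $k(z-z^*)^2$. The Fisher information of one sign is at most
$$I=\max_{|z|\le h}\frac{\mu'(z)^2}{1-\mu(z)^2}.$$
By the van Trees inequality, any estimate of a coordinate based on $j$ of its signs has mean squared error at least $1/(jI+I_0)$. Signs for the other coordinates are independent of these, so they act only as extra randomization. Hence
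$$\mathbb ER_T\ge pk\sum_{j=0}^{\lfloor T/p\rfloor-1}\frac1{jI+I_0}=\frac{pk}I\log T-O(1).$$
As $h\downarrow0$, we have $I\to k^2/\sigma^2$, so
$$\frac kI\to\frac{\sigma^2}k=\frac{M(R^2-r^2)}{M-b-r}.$$
Letting $b\uparrow B$ and then $r\uparrow R$, this tends to $2RM$. Suitable fixed values of $r,b,h$ therefore give $k/I\ge(2-\varepsilon)RM$. ∎

*Proposition 1.* Take $p=1$ and $\rho>1$. Choose $b,r$ so that $k<0$. Then choose $h$ small enough that $\|S\|\le B$, $2\rho h\le1$, $\rho^2h^2\le|k|M^2$ and $|k|h\le4\sigma$. For $|z|\le h$,
$$q(z)-q(h)=(h^2-z^2)\Big(|k|-\frac{\rho^2(h^2+z^2)}{4M^2}\Big)\ge\frac{|k|}2(h^2-z^2).$$

There is only one signal, so the two protocols coincide. Against a deterministic learner playing $z_t$, choose $\omega_t$ with $\omega_tz_t\le0$. The learner's loss exceeds the average loss of the two parameters $\pm h$ by
$$q(z_t)-q(h)+2\sigma|z_t|\ge|k|h^2/2.$$
The better of these two parameters does at least as well as their average, so $R_T\ge|k|h^2T/2$. ∎
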